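# Lock-in EP Beyond the Adiabatic Regime: Gradients at Any Probe Frequency and a Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillatory hardware can measure its own loss gradient by modulating a cost term and demodulating the response at each synapse. The existing guarantee for this method, lock-in equilibrium propagation (LIEP), requires a probe frequency $\omega_p$ far below the slowest relaxation rate $\kappa$, and gives error $O(\varepsilon^2)+O((\omega_p/\kappa)^2)$ at probe amplitude $\varepsilon$. We remove the frequency restriction. With an explicit probe and reference signal, the same network and the same kind of local rule give error $O(\varepsilon^{2m})$ for any chosen $m$, at every frequency. We then determine the smallest worst-case error when phases are read with resolution $\sigma$. In each of three frequency regimes we find its logarithm with the exact leading constant. In the intermediate regime the error is
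$$\exp\Big(-(1+o(1))\sqrt{8(\kappa/\omega_p)\log(1/\sigma)}\Big).$$
Local linear rules attain these limits. An adaptive experiment lasting half a probe period cannot improve on them, even if it reads every oscillator.

## 1 Introduction

An analog network that measures its own gradients can be trained without an accurate digital model of its components. Equilibrium propagation (EP) provides such a measurement by comparing the states reached with and without a small nudge towards the target [1]. It has been applied to networks of phase oscillators [2, 3]. Its cost is time, since each measurement waits for the slowest mode of the network to relax.

Several methods replace the separate relaxations by an oscillating nudge, an idea that goes back to Baldi and Pineda [4]. Holomorphic EP obtains exact gradients from complex nudges that vary adiabatically [5]. Frequency propagation uses a real sinusoid, assumes instantaneous relaxation, and leaves finite relaxation times as an open question [6]. Closest to this work, Tammali and Olin-Ammentorp introduced LIEP for phasor networks [7]. Their main guarantee, the proposition "Validity of the lock-in gradient", bounds the error by
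$$O(\varepsilon^2)+O\big((\omega_p/\kappa)^2\big),\qquad \omega_p\ll\kappa. \tag{1}$$
The second term is really present: their estimator scales a mode of rate $\kappa$ by $1/(1+(\omega_p/\kappa)^2)$, however weak the probe and however precise the readout.

The first term can be reduced by multi-point differences, which extend the symmetric nudge [8, 9]. The standard remedy for the second is to hold the nudge for a time $T$ and read the final state. This amounts to truncated recurrent backpropagation [10] and leaves an error of order $e^{-\kappa T}$. Other work lets the weights change during relaxation [11], or trains a periodic or finite-time response [12, 13]. Here the objective remains the loss at equilibrium.

In this work, we show that neither adiabatic tracking nor waiting is necessary. We construct a reference signal that cancels the whole nonlinear transient to any prescribed accuracy, using only a lower bound on $\kappa$. This removes the second term of (1) at every frequency (Theorem 1).

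We next account for finite readout resolution, which sets the actual limit on speed. We prove matching upper and lower bounds for both steady-state lock-in measurements and arbitrary adaptive experiments (Theorem 2). The lower bounds are realised by phasor networks with one hidden layer.

Several ingredients are classical. Our exponentially clustered sampling times follow the constructions of Newman and Stenger [14, 15]. For very fast probes we use Chebyshev acceleration [16], whose behaviour under nonlinear perturbations was studied in [17]. Minimax extrapolation of noisy analytic functions is treated in [18], and similar square-root and logarithmic regimes occur in polynomial approximation of the exponential [19].

## 2 Derivation

We first recall the network of [7] and then define the new estimator. Proofs are given in Supplementary Proofs A and B.

### 2.1 Equilibrium Propagation

Consider a layered network of oscillators $z_i=e^{\mathrm i\theta_i}$ with real symmetric weights between adjacent layers. The input phases are clamped, and $\theta$ denotes the vector of the remaining phases. With $d$ outputs and target phases $\psi_j$, the energy and cost are
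$$E(\theta)=-\sum_{\{i,j\}}W_{ij}\cos(\theta_i-\theta_j),\qquad C(\theta)=1-\frac1d\sum_{j\ \mathrm{output}}\cos(\theta_j-\psi_j).$$
The state follows the gradient flow on the torus,
$$\dot\theta=-\nabla\Phi(\theta;\beta(t)),\qquad \Phi=E+\beta C. \tag{2}$$

Let $\theta^\circ$ be the free equilibrium and $A=\nabla^2E(\theta^\circ)$. For $0<\kappa\le1/20$, let $\mathcal N_\kappa$ be the class of networks, of any width and depth, such that
$$\kappa I\preceq A\preceq I,\qquad \sum_j|W_{ij}|\le1\quad\text{for every unclamped oscillator }i.$$
The upper bounds fix the unit of time. After rescaling $W$, $\beta$ and time, every network with a non-degenerate stable free state belongs to some $\mathcal N_\kappa$.

Fix a synapse $\{i,j\}$, with Hebbian $H(\theta)=\cos(\theta_i-\theta_j)$. Let $\theta^b$ be the equilibrium under a constant nudge $b$, and put $H^*(b)=H(\theta^b)$. Implicit differentiation gives $\partial\theta^\circ/\partial W_{ij}=A^{-1}\nabla H$ and $\partial_b\theta^b|_0=-A^{-1}\nabla C$. For the loss $\mathcal L=C(\theta^\circ)$ this yields the EP identity [1]:
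$$G:=\frac{\partial\mathcal L}{\partial W_{ij}}=-\frac{\mathrm dH^*}{\mathrm db}(0). \tag{3}$$

### 2.2 Non-Adiabatic Lock-in Equilibrium Propagation

#### 2.2.1 Staircase Probe

Write $T=\pi/\omega_p$ for the half-period. Choose an order $m\ge1$ and set
$$\tau=\frac Tm,\qquad b_k=\frac{k\varepsilon}m,\qquad c_k=2(-1)^{k+1}\binom{2m}{m+k}\Big/\binom{2m}m,\qquad 1\le k\le m.$$
In each period the probe takes the values $b_1,\dots,b_m,-b_1,\dots,-b_m$, holding each for a *plateau* of length $\tau$. For $m=1$ this is a square wave. The $c_k$ are the usual central-difference coefficients.

#### 2.2.2 Transient Rejection

When $\kappa\tau$ is small, a plateau ends long before the network equilibrates. However, the transient extends holomorphically to almost the whole right half-plane of complex time, and it decays there. We use this to cancel it.

Choose a mesh $0<h\le1/2$ and put
$$n=\Big\lceil\frac1h\log\frac4h\Big\rceil,\qquad \nu=\Big(1-\frac1n\Big)\kappa,\qquad t_j=\tau\operatorname{sech}\big((j-\tfrac12)h\big),\quad 1\le j\le n.$$
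Define the weights
$$w_j=2t_je^{\nu t_j}\prod_{k\ne j}\frac{t_j+t_k}{t_j-t_k},\qquad Z=\sum_jw_j.$$
On the plateau at level $b$, let $\widetilde H_b(t)$ be the Hebbian computed from the phases read a time $t$ after the plateau begins. Our estimate of $H^*(b)$ is
$$\widehat H(b)=\frac1Z\sum_{j=1}^nw_j\widetilde H_b(t_j). \tag{4}$$

#### 2.2.3 Gradient Estimate

Combining the plateaus of one period gives
$$\boxed{\;\widehat G=-\sum_{k=1}^mc_k\,\frac{\widehat H(b_k)-\widehat H(-b_k)}{2b_k}\;} \tag{5}$$
This is still a three-factor lock-in rule. Each synapse multiplies its own Hebbian by one global reference signal and accumulates the product. The reference changes sign after half a period, so constant offsets and even harmonics cancel.

## 3 Results

We assume that every phase is read with an arbitrary error of size at most $\sigma$.

### 3.1 Arbitrary Probe Frequencies

**Theorem 1 (Lock-in gradient without adiabaticity).** *Let $\omega_p>0$, $m\ge1$, $0<h\le1/2$ and $0<\varepsilon\le\kappa^2/(64n^2)$. Start a network of $\mathcal N_\kappa$ at its free state and apply the staircase probe. In every period, including the first, and at every synapse,*
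$$|\widehat G-G|\le\frac{12m}\kappa\Big(\frac{40\varepsilon}{\kappa^2}\Big)^{2m}+\frac{32m^2n^2}{\kappa\sinh^2\sqrt{\kappa\tau(\pi/h-4)}}+\frac{4m^2\sigma}\varepsilon\,e^{\kappa\tau+\pi^2/(2h)}. \tag{6}$$
*The same bound holds in the periodic steady state.*

To compare with (1), take exact readout, fix $\kappa$, $\omega_p$ and $m$, and let $h=\log^{-3}(1/\varepsilon)$. Then $n$ is polylogarithmic in $1/\varepsilon$, so the amplitude condition holds for small $\varepsilon$. The second term of (6) is smaller than every power of $\varepsilon$. Hence
$$\widehat G=G+O(\varepsilon^{2m})\qquad\text{at every fixed }\omega_p,$$
with constants independent of the width and depth.

### 3.2 The Speed Limit

Refining the mesh suppresses the transient but amplifies readout errors. To find the best balance, we consider two classes of deterministic protocols. Both may use any piecewise continuous probe with $|\beta|\le1/20$, read all phases continuously, and process the readings arbitrarily. They know $\kappa$, $\sigma$, the architecture, the input and the target, but not the weights.

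- A **periodic protocol** fixes a probe with $\beta(t+T)=-\beta(t)$. It observes the periodic steady state reached from $\theta^\circ$ for as long as it wishes. Networks that reach no such state are not counted against it. The cosine probe of [7] is an example.
- A **timed protocol** starts at $\theta^\circ$ and runs for time $T$. It may adapt the probe to its earlier readings.

Let $\mathcal E_{\rm per}$ and $\mathcal E_{\rm time}$ be the infima, over these classes, of the worst error $|\widehat G-G|$ over networks in $\mathcal N_\kappa$, synapses and readout errors. Write
$$\Lambda=\log\frac1\sigma,\qquad \rho=\rho(\kappa)=\log\frac{1+\sqrt\kappa}{1-\sqrt\kappa}.$$

**Theorem 2 (Sharp speed limit).** *Consider a sequence of parameters $(\kappa,T,\sigma)$ with $\Lambda\to\infty$, lying in one of the following regimes.*

| Regime | Condition | Exponent $S$ |
|---|---|---|
| (a) fast | $T/\Lambda\to0$ | $\rho\Lambda/\log(\Lambda/T)$ |
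| (b) intermediate | $T/\Lambda\to\infty$ and $\kappa T/\Lambda\to0$ | $\sqrt{8\kappa T\Lambda/\pi}$ |
| (c) slow | $\kappa T/\Lambda\to\infty$ | $\Lambda$ |

*Suppose that $S/\log(\Lambda/\kappa)\to\infty$. Then*
$$\mathcal E_{\rm per}=e^{-(1+o(1))S},\qquad \mathcal E_{\rm time}=e^{-(1+o(1))S}.$$
*Both rates are attained by non-adaptive rules in which each synapse takes a linear combination of samples of its own Hebbian.*

The condition on $S$ makes factors polynomial in $\Lambda/\kappa$ negligible. The theorem also determines the exponent up to constants between the regimes.

**Corollary 3.** *Let $S_0=\sqrt\kappa\,\Lambda/\log(e\Lambda/T)$ for $T\le\Lambda$, and $S_0=\min\{\sqrt{\kappa T\Lambda},\Lambda\}$ for $T\ge\Lambda$. There is an absolute constant $K$ such that both minimax errors lie in $[e^{-KS_0},e^{-S_0/K}]$ whenever $\Lambda\ge K$ and $S_0\ge K\log(\Lambda/\kappa)$.*

## 4 Discussion

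Consider the time needed to reach a small error $\delta$. The cosine lock-in needs a half-period of order $\kappa^{-1}\delta^{-1/2}$, and waiting for equilibrium takes about $\kappa^{-1}\log(1/\delta)$. In the intermediate regime, the optimal time is
$$T=\Big(\frac\pi8+o(1)\Big)\frac{\log^2(1/\delta)}{\kappa\log(1/\sigma)}.$$
Doubling the number of readout bits therefore halves the measurement time in this regime. In both (a) and (b) we have $S/(\kappa T)\to\infty$, so the optimal exponent exceeds that of waiting by an unbounded factor.

Three limitations remain. First, the results concern the flow (2), rather than the discrete relaxation update used in the simulations of [7]. Second, errors enter only through the readout, and thermal noise in the dynamics is not modelled. Third, the gains require fine resolution, and the constants in (6) are conservative. We make no claim about performance on present hardware.

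The exact leading constants at the crossovers $T\asymp\Lambda$ and $\kappa T\asymp\Lambda$ remain open.

## 5 Conclusion

The adiabatic condition in LIEP can be removed by changing only the probe and the reference signal. What limits the measurement is the combination of relaxation rate, duration and readout resolution given in Theorem 2. At leading exponential order, local linear demodulation already reaches this limit.

## 6 Methods

All results are analytic, and no simulations are used. Logarithms are natural. Vector norms are Euclidean and matrix norms are spectral. The letter $K$ denotes absolute constants.

**Supplementary information.** Supplementary Proof A establishes Theorem 1 and the upper bounds of Theorem 2. Supplementary Proof B establishes the lower bounds and Corollary 3.

## Supplementary Proof A: Full Derivation of the Non-Adiabatic Estimator

### A.1 Setting and Notation

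Fix a network in $\mathcal N_\kappa$ and a synapse. The functions $E$, $C$ and $H$ extend holomorphically to complex phases. Put $\beta_0=\kappa^2/40$.

**Lemma A.1 (Nudged equilibria).** *For complex $v$ and $b$ with $\|v\|\le1/4$, at the point $\theta^\circ+v$ we have*
$$\|\nabla^2\Phi(\cdot\,;b)-A\|\le5\|v\|+2|b|,\qquad \|\nabla H\|\le2,\qquad \|\nabla^2H\|\le3. \tag{A.1}$$
*The equilibrium $\theta^b$ is holomorphic on $|b|<\beta_0$, with*
$$\|\theta^b-\theta^\circ\|\le2|b|/\kappa,\qquad |H^*(b)-H^*(0)|\le4|b|/\kappa.$$

*Proof.* For an edge $\{i,j\}$, let $d_{ij}=e_i-e_j$, omitting clamped coordinates. Then
$$\nabla^2E=\sum W_{ij}\cos(\theta_i-\theta_j)\,d_{ij}d_{ij}^\top,\qquad \sum|W_{ij}|\,|d_{ij}^\top\xi|^2\le2\|\xi\|^2.$$
Moving from $\theta^\circ$ to $\theta^\circ+v$ changes each cosine by at most $2\|v\|\cosh\frac12$. By Cauchy–Schwarz, $\nabla^2E$ changes by at most $4\|v\|\cosh\frac12\le5\|v\|$. The matrix $\nabla^2C$ is diagonal with entries of modulus at most $2$. The bounds on $H$ follow from $\|d_{ij}\|^2\le2$. This proves (A.1).

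On the ball $\|v\|\le\kappa/20$, the map $v\mapsto v-A^{-1}\nabla\Phi(\theta^\circ+v;b)$ therefore has Lipschitz constant at most $0.3$. Since $\|\nabla C(\theta^\circ)\|\le1$, its value at $0$ has norm at most $|b|/\kappa\le\kappa/40$. It thus maps the ball into itself. Its fixed point is a uniform limit of iterates holomorphic in $b$, and has norm at most $|b|/(0.7\kappa)$. ∎

From now on $|\beta(t)|\le\varepsilon\le\beta_0/2$ and $r=2\varepsilon/\kappa$. For real $v=\theta-\theta^\circ$ with $\|v\|\le r$, (A.1) gives $\nabla^2\Phi\succeq0.7\kappa I$, and hence
$$\frac{\mathrm d}{\mathrm dt}\|v\|\le-0.7\kappa\|v\|+\varepsilon.$$
So the ball $\|v\|\le r$ is forward invariant and the flow contracts on it. A periodic probe has a unique attracting periodic response in this ball.

### A.2 Transients in Complex Time

Consider a plateau at level $b$ starting at time $0$. Put
$$\xi(t)=\theta(t)-\theta^b,\qquad X(t)=H(\theta(t))-H^*(b).$$
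Then $\|\xi(0)\|\le2r$. Averaging the Hessian along the segment from $\theta^b$ to $\theta^b+\xi$ gives
$$\dot\xi=-(A+M(\xi))\xi,\qquad \|M(\xi)\|\le6r+5\|\xi\|, \tag{A.2}$$
for complex $\xi$ with $r+\|\xi\|\le1/4$.

**Lemma A.2 (Decay in a sector).** *The function $X$ is holomorphic near $0$ and on the sector $\kappa\operatorname{Re}t>16r|t|$. On this sector,*
$$|X(t)|\le4r\exp(-\kappa\operatorname{Re}t+16r|t|).$$

*Proof.* Solve (A.2) along a ray $t=xe^{\mathrm i\phi}$ in the sector. Since $A$ is real symmetric, as long as $\|\xi\|\le2r$ we have
$$\frac{\mathrm d}{\mathrm dx}\|\xi\|\le(-\kappa\cos\phi+16r)\|\xi\|.$$
The coefficient is negative. The solution therefore exists on the whole ray and decays at this rate, and $|X|\le2\|\xi\|$ gives the bound.

The value $\xi(t)$ is the time-one value of (A.2) with its vector field multiplied by $t$. It is holomorphic in $t$ by holomorphic dependence on parameters. ∎

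### A.3 The Reference Signal

Define the Blaschke product and its first moment by
$$B(t)=\prod_{j=1}^n\frac{t-t_j}{t+t_j},\qquad a=2\sum_jt_j.$$
Then $w_j$ is the residue of $e^{\nu t}/B(t)$ at $t_j$. With $x_j=(j-\frac12)h$ and $t=\tau\operatorname{sech}x$, we have
$$\Big|\frac{t-t_j}{t+t_j}\Big|=\tanh\frac{|x-x_j|}2\,\tanh\frac{|x+x_j|}2. \tag{A.3}$$
We also use
$$\int_0^\infty\log\coth\frac x2\,\mathrm dx=2\sum_{k\text{ odd}}\frac1{k^2}=\frac{\pi^2}4. \tag{A.4}$$

**Lemma A.3 (Size of the weights).** *Let $Q=\sinh^2\sqrt{\kappa\tau(\pi/h-4)}$. Then*
$$Z\ge Q/\kappa,\qquad \sum_j|w_j|\le Z\,e^{\kappa\tau+\pi^2/(2h)}.$$

*Proof.* Compare the sum defining $a$ with $\int_0^\infty\operatorname{sech}=\pi/2$. Using $\int_{nh}^\infty\operatorname{sech}\le2e^{-nh}\le h/2$, we obtain
$$\tau(\pi/h-2)\le a\le\tau(\pi/h+2). \tag{A.5}$$
The upper bound holds for any number of nodes. Since $n\ge2/h$, the lower bound gives $a\nu\ge\kappa\tau(\pi/h-4)$.

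For $|t|>\tau$,
$$\frac1{B(t)}=\exp\Big(2\sum_{k\text{ odd}}\frac{\sum_jt_j^k}{k\,t^k}\Big). \tag{A.6}$$
All coefficients are positive, so the coefficient of $t^{-l}$ in $1/B$ is at least $a^l/l!$. The sum of residues $Z$ is the coefficient of $t^{-1}$ in $e^{\nu t}/B(t)$. Hence $Z\ge a$, and
$$\nu Z\ge\sum_{l\ge1}\frac{(a\nu)^l}{l!\,(l-1)!}\ge\frac12\sum_{l\ge1}\frac{(4a\nu)^l}{(2l)!}=\sinh^2\sqrt{a\nu}\ge Q.$$
Here we used $\binom{2l}l\ge4^l/(2l)$.

For fixed $j$, the numbers $x_j\pm x_k$ with $k\ne j$ are distinct nonzero multiples of $h$. By (A.3) and (A.4),
$$\log\prod_{k\ne j}\Big|\frac{t_j+t_k}{t_j-t_k}\Big|\le2\sum_{l\ge1}\log\coth\frac{lh}2\le\frac{\pi^2}{2h}.$$
Thus $\sum|w_j|\le a\,e^{\kappa\tau+\pi^2/(2h)}$, and $a\le Z$ finishes the proof. ∎

**Proposition A.4 (One plateau).** *If $\varepsilon\le\kappa^2/(64n^2)$, the estimate (4) satisfies*
$$|\widehat H(b)-H^*(b)|\le\frac{16\varepsilon n^2}{\kappa Q}+2\sigma e^{\kappa\tau+\pi^2/(2h)}.$$

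*Proof.* We have $16r\le\kappa/(2n^2)$. On the sector $\operatorname{Re}t\ge|t|/n$, Lemma A.2 gives
$$|X(t)e^{\nu t}|\le4r\,e^{-\kappa|t|/(2n^2)}.$$
On the two boundary rays,
$$\Big|\frac{t+t_j}{t-t_j}\Big|^2=\frac{|t|^2+t_j^2+2|t|t_j/n}{|t|^2+t_j^2-2|t|t_j/n}\le\frac{n+1}{n-1},$$
so $|1/B|\le\big(\frac{n+1}{n-1}\big)^{n/2}\le3$ there.

Apply the residue theorem to $Xe^{\nu t}/B$ on this sector. The arcs at infinity contribute nothing, because $B\to1$. We obtain
$$\Big|\sum_jw_jX(t_j)\Big|\le\frac1\pi\int_0^\infty12r\,e^{-\kappa x/(2n^2)}\,\mathrm dx\le\frac{8rn^2}\kappa.$$
Dividing by $Z\ge Q/\kappa$ gives the first term. Each Hebbian is read to within $2\sigma$, so Lemma A.3 gives the second. ∎

### A.4 Loss Gradient

**Lemma A.5 (Central differences).** *We have $\sum_kc_k=1$ and $\sum_k|c_k|/b_k\le2m^2/\varepsilon$. If $\varphi$ is holomorphic on $|b|<b_*$, with $|\varphi(b)-\varphi(0)|\le L|b|$, and $\varepsilon\le b_*/2$, then*
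$$\Big|\sum_{k=1}^mc_k\frac{\varphi(b_k)-\varphi(-b_k)}{2b_k}-\varphi'(0)\Big|\le3mL\Big(\frac\varepsilon{b_*}\Big)^{2m}.$$

*Proof.* Clearly $|c_k|\le2$, which gives the bound on $\sum|c_k|/b_k$. A finite difference of order $2m$ annihilates polynomials of degree below $2m$. For an even polynomial $q$ of such degree, this says $\sum c_kq(b_k)=q(0)$.

The function $(\varphi(b)-\varphi(-b))/(2b)$ is even and bounded by $L$. By Cauchy's estimates, its Taylor tail from degree $2m$ is at most $\frac43L(\varepsilon/b_*)^{2m}$ on $|b|\le\varepsilon$. Multiply by $\sum|c_k|\le2m$. ∎

*Proof of Theorem 1.* Apply Lemma A.5 to $H^*$, with $L=4/\kappa$ and $b_*=\beta_0$. By (3), this gives the first term of (6). The other two terms are $2m^2/\varepsilon$ times the bound of Proposition A.4. ∎

### A.5 Attaining the Speed Limit

All estimates in this section hold sufficiently far along the sequence of parameters.

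In regimes (a) and (b), the periodic protocol uses a square wave and a centred difference. The timed protocol reads $H^*(0)$ at time zero, applies one plateau at level $\varepsilon$, and uses a one-sided difference. In both cases a plateau has length $T$. If the plateau estimates have error at most $\delta$, then Lemma A.1 and Cauchy's estimates give
$$|\widehat G-G|\le K\Big(\frac\varepsilon{\kappa^3}+\frac{\delta+\sigma}\varepsilon\Big). \tag{A.7}$$

**Intermediate regime.** Here $S=o(\Lambda)$ and $\kappa T=o(\Lambda)$. Use (4) with
$$\frac{\pi^2}{2h}=\Lambda-\kappa T-2S,\qquad \varepsilon=\frac{\kappa^2e^{-S}}{64n^2}.$$
Then $n\le\Lambda^2$ and $\pi/h=(1+o(1))2\Lambda/\pi$, so $Q=e^{(1+o(1))S}$. Proposition A.4 gives
$$\delta\le\frac{16\varepsilon n^2}{\kappa Q}+2e^{-2S}.$$
Every term of (A.7) is therefore at most $e^{-(1-o(1))S}$.

**Fast regime.** Now put
$$n=\Big\lfloor\frac\Lambda{\log(\Lambda/T)}\Big\rfloor,\qquad \Delta=\frac Tn,\qquad r=e^{-15n},\qquad \varepsilon=\frac{\kappa r}2.$$
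Since $\rho<1$, we have $n\ge S-1$. It follows that $\rho n=(1+o(1))S$, $\Delta\to0$ and $\varepsilon\le\beta_0/2$.

Let $\ell$ be the increasing affine map from $[e^{-\Delta},e^{-\kappa\Delta}]$ onto $[-1,1]$. With $\mathsf T_n$ the Chebyshev polynomial, set
$$P(x)=\frac{\mathsf T_n(\ell(x))}{\mathsf T_n(\ell(1))}=\sum_{j=0}^np_jx^j.$$
We estimate $H^*(b)$ by $\sum_jp_j\widetilde H_b(j\Delta)$. Note that $\sum p_j=1$.

Concavity gives $1-e^{-\kappa\Delta}\ge\kappa(1-e^{-\Delta})$, so $\ell(1)\ge\frac{1+\kappa}{1-\kappa}=\cosh\rho$. The interval has length at least $\Delta/3$, and $|\mathsf T_n(y)|\le(2|y|)^n$ for $|y|\ge1$. All zeros of $P$ lie in $(0,1)$, so the $p_j$ alternate in sign and $P^{(k)}(1)>0$ for $0\le k\le n$. Consequently
$$\|P(e^{-\Delta A})\|\le2e^{-\rho n},\qquad \sum|p_j|=|P(-1)|\le(24/\Delta)^n,\qquad P(1+\Delta)\le26^n.$$

To treat the nonlinearity, write
$$X(t)=\nabla H(\theta^b)^\top e^{-tA}\xi(0)+R(t),\qquad r'=2re^{4n}\le\tfrac18.$$
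While $\|\xi\|\le r'$, (A.2) gives $\|M\|\le6r'<1$. Integrating along rays shows that $\xi$ is holomorphic on $|t|\le2n$, with $\|\xi\|\le r'$ there. Duhamel's formula gives $\|\xi(t)-e^{-tA}\xi(0)\|\le6e^{2n}r'^2$. With (A.1), on this disc,
$$|R|\le R_*:=56e^{10n}r^2.$$

For $0\le t\le T\le n$ and $k\le n$, Cauchy's estimate gives $|R^{(k)}(t)|\le k!\,n^{-k}R_*\le R_*$. The $k$-th forward difference of $R$ at $0$ with step $\Delta$ is thus at most $\Delta^kR_*$. Expanding $P$ about $1$,
$$\Big|\sum_jp_jR(j\Delta)\Big|\le\sum_{k=0}^n\frac{P^{(k)}(1)}{k!}\Delta^kR_*\le26^nR_*\le56e^{-n}r.$$

Finally, $(\Lambda/T)^n\le1/\sigma$, so the readout error is at most
$$2\sigma(24n/T)^n\le2\big(24/\log(\Lambda/T)\big)^n\le e^{-n}r.$$
Altogether $\delta\le Kre^{-\rho n}$, and (A.7) is at most $e^{-(1-o(1))S}$.

**Slow regime.** Fix $m$ and let $\varepsilon=\beta_0\sigma^{1/(2m)}$. Use the staircase, with plateaus of length $T/m$ in the periodic protocol and $T/(2m)$ in the timed one. In (5), take $\widehat H(b)$ to be the last reading on the plateau.

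By Lemma A.2, the remaining transient is at most $4re^{-\kappa T/(4m)}\le\sigma$. Lemma A.5 gives
$$|\widehat G-G|\le\frac{12m\sigma}\kappa+\frac{6m^2\sigma}\varepsilon\le\sigma^{1-1/(2m)-o(1)}.$$
Since $m$ is arbitrary, all upper bounds of Theorem 2 are proved. ∎

## Supplementary Proof B: Lower Bounds for Phasor Networks

> We construct two networks whose phases agree to within the readout resolution under every admissible probe, but whose gradients have opposite signs. The construction starts from a sum of exponentials that is small on $[0,T]$ and has a much larger integral over $[0,\infty)$.

### B.1 Setup

Assume $\Lambda\ge1$, and put
$$m=\lceil\Lambda\rceil,\qquad \zeta=\frac\kappa{100\Lambda},\qquad \lambda_-=\kappa+4\zeta,\qquad \lambda_+=1-4\zeta.$$

**Proposition B.1 (Reduction to exponential sums).** *Let $f(t)=\sum_{j=1}^J\alpha_je^{-\lambda_jt}$ have real coefficients, with*
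$$\lambda_j\in[\lambda_-,\lambda_+],\qquad \sum_j|\alpha_j|\le1,\qquad \int_0^T|f|\le\sigma.$$
*Then*
$$\min\{\mathcal E_{\rm per},\mathcal E_{\rm time}\}\ge\frac{\zeta^2}{16m^3J}\Big(\int_0^\infty f-\frac\sigma2\Big).$$

The proof occupies Sections B.2–B.4.

### B.2 The Networks

For the timed problem set $\tilde\alpha_j=\alpha_j$. For the periodic problem set $\tilde\alpha_j=\alpha_j(1+e^{-\lambda_jT})/2$. For each pair $i=(j,k)$ with $1\le j\le J$ and $1\le|k|\le m$, define
$$g_i=\frac{k\gamma}m,\qquad \mu_i=\frac{\Gamma\tilde\alpha_jc_{|k|}}{2g_i},\qquad\text{where}\quad \gamma=\frac\zeta{2mJ},\quad \Gamma=\frac{\zeta^2}{4m^3J}.$$
Then $\sum|g_i|\le\zeta$, and Lemma A.5 gives $\sum|\mu_i|\le2m^2\Gamma/\gamma=\zeta$.

For each $s\in\{-1,0,1\}$ we define a network $W^s$. It has two inputs, at phases $0$ and $\pi/2$. Its hidden layer consists of two *anchors* $p,p'$ and one *relay* for each pair $i$. Its outputs $o,o'$ have target phases $\pi/2$ and $0$. The nonzero weights are as follows.

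- Each anchor is joined to the first input with weight $1/4$.
- The edges $\{p,o\}$ and $\{p',o'\}$ have weight $1/4$.
- Relay $i=(j,k)$ has weight $g_i$ to $o$, weight $s\mu_i$ to $o'$, and weight $\lambda_j-g_i-s\mu_i$ to the first input.

The flow (2) becomes
$$\begin{aligned}
\dot\theta_p&=\tfrac14[\sin(\theta_o-\theta_p)-\sin\theta_p],\qquad \dot\theta_{p'}=\tfrac14[\sin(\theta_{o'}-\theta_{p'})-\sin\theta_{p'}],\\
\dot\theta_o&=\tfrac14\sin(\theta_p-\theta_o)+\textstyle\sum_ig_i\sin(\theta_i-\theta_o)+\tfrac\beta2\cos\theta_o,\\
\dot\theta_{o'}&=\tfrac14\sin(\theta_{p'}-\theta_{o'})+s\textstyle\sum_i\mu_i\sin(\theta_i-\theta_{o'})-\tfrac\beta2\sin\theta_{o'},\\
\dot\theta_i&=-\lambda_j\sin\theta_i+g_i[\sin(\theta_o-\theta_i)+\sin\theta_i]+s\mu_i[\sin(\theta_{o'}-\theta_i)+\sin\theta_i].
\end{aligned}$$

**Lemma B.2 (Stability).** *Each $W^s$ belongs to $\mathcal N_\kappa$, with free state $\theta^\circ=0$. For $|\beta|\le1/20$, the box in which hidden phases have modulus at most $0.3$ and output phases at most $0.5$ is forward invariant. On this box, $\nabla^2\Phi\succeq(\kappa/2)I$.*

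*Proof.* The absolute weights sum to at most $\lambda_j+4\zeta\le1$ at a relay, and to at most $1/2$ at an anchor or output.

Without the terms containing $g_i$ or $\mu_i$, the Hessian at $0$ has eigenvalues $\lambda_j$ and $(3\pm\sqrt5)/8\in[0.095,0.66]$. The omitted terms contribute a symmetric matrix whose absolute row sums are at most $2\zeta$ at the origin, and at most $6\zeta$ at any real state. In particular, $W^s\in\mathcal N_\kappa$.

On the faces of the box belonging to an anchor, an output and a relay, the outward velocity is at most, respectively,
$$\tfrac14(\sin0.2-\sin0.3),\qquad -\tfrac14\sin0.2+\zeta+\tfrac1{40},\qquad -\kappa\sin0.3+4\zeta.$$
All three are negative. Inside the box, the smallest eigenvalue of $\nabla^2\Phi$ is at least
$$\min\{0.095\cos0.8-\tfrac1{40},\ \kappa\cos0.3\}-6\zeta\ge\kappa/2.\qquad∎$$

Thus each periodic probe has a unique periodic response in the box, and this response attracts the trajectory started at $0$.

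### B.3 Indistinguishable Trajectories

Fix an admissible probe. Let $\theta^{(s)}$ be the response of $W^s$. In the timed problem this is the trajectory started at $0$, extended by $0$ to negative times. In the periodic problem it is the steady state.

**Lemma B.3.** *At all observed times, $\|\theta^{(\pm1)}(t)-\theta^{(0)}(t)\|\le\sigma$.*

*Proof.* Phases without superscripts refer to $\theta^{(0)}$. In that network $\theta_{o'}=\theta_{p'}=0$ identically. Hence $\theta^{(0)}$ satisfies the equations of $W^{\pm1}$, except for a residual in the equation for $o'$ equal, up to sign, to
$$F(t)=\sum_i\mu_i\sin\theta_i(t).$$
By Lemma B.2, the distance $D$ between the two trajectories obeys $\dot D\le-\kappa D/2+|F|$. Since $D$ either starts at zero or is periodic, it suffices to prove $|F|\le\kappa\sigma/2$.

*Cancelling the nonlinear response.* Write $\mathcal K_\lambda u(t)=\int_0^\infty e^{-\lambda x}u(t-x)\,\mathrm dx$. Hold the real function $\theta_o$ fixed. A relay of rate $\lambda$ and coupling $g$ satisfies
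$$\vartheta=\mathcal K_\lambda\big[\lambda(\vartheta-\sin\vartheta)+g(\sin(\theta_o-\vartheta)+\sin\vartheta)\big].$$
Allow complex $g$ with $|g|\le\kappa/10$, and consider continuous complex functions with $\sup|\vartheta|\le0.3$. On this ball the right side has supremum at most
$$\sinh0.3-0.3+0.1e^{0.3}<0.3,$$
and Lipschitz constant at most $1.2\cosh0.3-1<1/2$.

It therefore has a unique fixed point $\vartheta_g$, which is holomorphic in $g$. By uniqueness and Lemma B.2, the actual relay trajectories are the functions $\vartheta_{g_i}$ with $\lambda=\lambda_j$. Moreover,
$$\vartheta_0=0,\qquad \partial_g\vartheta_g|_{g=0}=\mathcal K_\lambda\sin\theta_o.$$

The Schwarz lemma gives $|\sin\vartheta_g(t)|\le4|g|/\kappa$. For each $j$, apply Lemma A.5 to $g\mapsto\sin\vartheta_g(t)$, with amplitude $\gamma$ and radius $\kappa/10$. Since $(10\gamma/\kappa)^{2m}\le20^{-2m}\le\sigma$, summing over $j$ gives
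$$\Big|F-\Gamma\sum_j\tilde\alpha_j\mathcal K_{\lambda_j}\sin\theta_o\Big|\le\frac{12m\Gamma\sigma}\kappa. \tag{B.1}$$

*Bounding the linear response.* In the timed problem, the sum in (B.1) equals $\int_0^tf(x)\sin\theta_o(t-x)\,\mathrm dx$. Its modulus is at most $\sigma$ for $t\le T$.

In the periodic problem, $-\theta^{(0)}(t+T)$ solves the same equations as $\theta^{(0)}(t)$. Uniqueness gives $\theta_o(t+T)=-\theta_o(t)$. Summing a geometric series,
$$\mathcal K_\lambda\sin\theta_o(t)=\frac1{1+e^{-\lambda T}}\int_0^Te^{-\lambda x}\sin\theta_o(t-x)\,\mathrm dx.$$
The sum in (B.1) is then $\frac12\int_0^Tf(x)\sin\theta_o(t-x)\,\mathrm dx$, again of modulus at most $\sigma$.

In both cases $|F|\le\Gamma\sigma(1+12m/\kappa)\le\kappa\sigma/2$. ∎

### B.4 Separated Gradients

*Proof of Proposition B.1.* Consider the synapse from the second input to $p'$. Its Hebbian is $\sin\theta_{p'}$. By (3), its gradient is $G^s=-u_{p'}$, where $u=\frac12A^{-1}e_o$.

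The hidden block of $A$ is diagonal. Eliminating it leaves a $2\times2$ Schur complement $\Sigma$ on $(o,o')$ with off-diagonal entry $-s\chi$, where
$$\chi=\sum_{i=(j,k)}\frac{g_i\mu_i}{\lambda_j}=\Gamma\sum_j\frac{\tilde\alpha_j}{\lambda_j}.$$
Since $0\prec A\preceq I$, we have $0<\det\Sigma\le1$. The row of $A$ belonging to $p'$ gives $u_{p'}=u_{o'}/2$. Therefore
$$G^s=-\frac{s\chi}{4\det\Sigma}.$$
So $G^{1}$ and $G^{-1}$ have opposite signs and modulus at least $|\chi|/4$.

Run any protocol on $W^0$ with exact readings. By Lemma B.3, the resulting probe and readings are also a valid record for each of $W^{\pm1}$. The protocol returns the same estimate for both, and so errs by at least $|\chi|/4$ on one of them.

Finally, $\sum\tilde\alpha_j/\lambda_j$ equals $\int_0^\infty f$ in the timed problem, and $\int_0^\infty f-\frac12\int_0^Tf$ in the periodic problem. ∎

### B.5 Extremal Exponential Sums

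We now prove the lower bounds of Theorem 2. Each construction has $J=O(\Lambda/\kappa)$, so the prefactor in Proposition B.1 is $e^{-o(S)}$. Fix $\eta\in(0,1)$. As before, estimates hold sufficiently far along the sequence.

**Slow regime.** Take $f(t)=\frac\sigma2e^{-t/2}$, whose integral is $\sigma$.

**Fast regime.** Let $n=\lceil(1+\eta)\Lambda/\log(\Lambda/T)\rceil$. For $1\le j\le2n$, put
$$\alpha_j=\frac{(-1)^j}{2n},\qquad \lambda_j=\lambda\Big(\frac{\pi j}n\Big),\qquad\text{where}\quad \lambda(\phi)=\frac{\lambda_++\lambda_-}2-\frac{\lambda_+-\lambda_-}2\cos\phi.$$
The sum $\sum_j\alpha_j\cos(k\pi j/n)$ is $1$ if $k$ is an odd multiple of $n$, and $0$ for all other integers $k$. The weights therefore annihilate polynomials in $\lambda$ of degree below $n$. Taylor's theorem gives $|f(t)|\le t^n/n!$, so
$$\int_0^T|f|\le(eT/n)^n\le\sigma.$$
The last step uses $\log(n/(eT))\ge(1-o(1))\log(\Lambda/T)$.

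With $\rho'=\rho(\lambda_-/\lambda_+)=(1+o(1))\rho$, the Poisson kernel expansion reads
$$\frac1{\lambda(\phi)}=\frac1{\sqrt{\lambda_-\lambda_+}}\Big(1+2\sum_{k\ge1}e^{-k\rho'}\cos k\phi\Big).$$
Hence
$$\int_0^\infty f=\sum_j\frac{\alpha_j}{\lambda_j}\ge2e^{-n\rho'}=e^{-(1+\eta+o(1))S}.$$

**Intermediate regime.** Put $t_0=4\Lambda$ and $\tau=T+t_0=(1+o(1))T$. Define $h$ by
$$\frac{\pi^2}{2h}=(1+2\eta)\Lambda.$$
Form $B$ as in Section A.3, but with a number of nodes $n$ to be chosen.

*Step 1: smallness on $[t_0,\tau]$.* If $t=\tau\operatorname{sech}x\in[t_0,\tau]$, then $x$ lies in a compact interval. For any $l_0$, taking $n$ large puts at least $l_0$ of the grid points $\pm x_j$ on each side of every such $x$. The $l$-th point on either side is within distance $lh$. By (A.3),
$$-\log|B(t)|\ge2\sum_{l=1}^{l_0}\log\coth\frac{lh}2.$$
As $l_0\to\infty$, the right side tends to a limit that is at least
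$$\frac2h\int_h^\infty\log\coth\frac x2\,\mathrm dx=(1-o(1))\frac{\pi^2}{2h}.$$
We can therefore choose $n$ so that $|B|\le\sigma^{1+\eta}$ on $[t_0,\tau]$.

*Step 2: the tail integral.* Let $Y(t)=B(t)/(t+\tau)$ and $a_1=\tau(\pi/h+2)$. For $t>\tau$, (A.5) and (A.6) give
$$B(t)\ge\exp\Big(-\frac{a_1/t}{1-\tau^2/t^2}\Big)>0.$$
Put $t_*=\sqrt{a_1/\lambda_-}$. Since $\kappa T=o(\Lambda)$, we have $\tau/t_*\to0$ and $t_*=O(\Lambda/\kappa)$. Restricting the integral to $[t_*,t_*+1]$ gives
$$\int_\tau^\infty e^{-\lambda_-t}Y(t)\,\mathrm dt\ge e^{-(2+o(1))\sqrt{a_1\lambda_-}-O(\log(\Lambda/\kappa))}=e^{-(\sqrt{1+2\eta}+o(1))S}. \tag{B.2}$$

*Step 3: bounded rates.* The rational function $Y$ vanishes at infinity and has only negative real poles. Thus $Y(t)=\int_0^\infty e^{-xt}y(x)\,\mathrm dx$ for a real, exponentially decaying function $y$. Since $|B|=1$ on the imaginary axis, Plancherel's theorem gives $\|y\|_{L^2}^2=1/(2\tau)\le1$. Define
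$$f_0(t)=\int_0^{1/2}e^{-(\lambda_-+x)(t+t_0)}y(x)\,\mathrm dx.$$
This is the Laplace transform of a signed measure $\mu$ on $[\lambda_-,\lambda_+]$ with total variation at most $1$. By Cauchy–Schwarz, for $t\ge0$,
$$\big|f_0(t)-e^{-\lambda_-(t+t_0)}Y(t+t_0)\big|\le e^{-(t+t_0)/2}=\sigma^2e^{-t/2}.$$
With Step 1, this gives $\int_0^T|f_0|\le\sigma^{1+\eta}+2\sigma^2\le\sigma/2$. It also shows that $\int_0^\infty f_0$ differs from the left side of (B.2) by at most $\sigma/2$.

*Step 4: finitely many rates.* Let $N=\lceil10T\rceil$. The vector $(\int\lambda^k\,\mathrm d\mu)_{k=-1}^{N-1}$ lies in the convex hull of the compact set
$$\{\pm(\lambda^k)_{k=-1}^{N-1}:\lambda\in[\lambda_-,\lambda_+]\}\subset\mathbb R^{N+1}.$$
By Carathéodory's theorem, some signed measure with at most $N+2$ atoms and total variation at most $1$ has the same moments. Let $f$ be its Laplace transform.

The moment $k=-1$ gives $\int_0^\infty f=\int_0^\infty f_0$. The remaining moments and Taylor's theorem give
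$$\int_0^T|f-f_0|\le\frac{2T^{N+1}}{(N+1)!}\le2(e/10)^{N+1}\le\sigma/2,$$
because $T\ge\Lambda$. Thus $f$ satisfies the hypotheses of Proposition B.1, with $J=O(T)$.

In both the fast and intermediate regimes $S=o(\Lambda)$, so terms of size $\sigma$ are negligible. Applying Proposition B.1 and letting $\eta\to0$ completes the proof of Theorem 2. ∎

### B.6 The Crossovers

*Proof of Corollary 3.* Both minimax errors are nondecreasing in $\sigma$. As a function of $\Lambda$, the quantity $S_0$ is continuous, and $\partial\log S_0/\partial\log\Lambda\in[0,1]$ on each of its pieces. In each regime of Theorem 2, $S$ and $S_0$ agree up to absolute constant factors, since $\rho\asymp\sqrt\kappa$.

Suppose the corollary fails, and choose a counterexample for each $K=1,2,\dots$. Pass to a subsequence along which $T/\Lambda$ and $\kappa T/\Lambda$ converge in $[0,\infty]$.

Let $M\to\infty$ sufficiently slowly, with $M=o(K)$. Replacing $\Lambda$ by $M\Lambda$, or by $\Lambda/M$, sends each of the two ratios to $0$ or $\infty$, and the hypotheses of Theorem 2 then hold. Either replacement changes $S_0$ by a factor of at most $M$. By monotonicity, each minimax error $\mathcal E$ satisfies
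$$\frac{S_0}{O(M)}\le\log\frac1{\mathcal E}\le O(M)\,S_0.$$
This contradicts the choice of counterexamples. ∎
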